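\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Inf}{\mathbf{Inf}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}
\title{The Exact Exponent of Non-Adaptive\\ Tolerant Quantum Junta Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tolerant junta tester decides whether an unknown $n$-qubit unitary $U$ is $\epsilon_1$-close to a unitary acting on only $k$ qubits, or $\epsilon_2$-far from all such unitaries. Chen, Li and Luo gave a tester that is non-adaptive and never uses $U^\dagger$. For constant parameters, later work achieved $O(k\log k)$ queries when $\epsilon_2>2\sqrt2\,\epsilon_1$, and $2^{O(k\log k)}$ controlled queries for an arbitrary gap. We determine the query complexity in this model up to a factor $O(k\log k)$. For every $\epsilon_1$, a moment problem defines thresholds $1=c_0>c_1>c_2>\cdots$ converging to $\epsilon_1$, and for $c_j<\epsilon_2<c_{j-1}$ the complexity lies between
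\[
\Omega\big(4^{(1-1/j)k}\big)\qquad\text{and}\qquad O\big(k\log k\cdot4^{(1-1/j)k}\big).
\]
The first threshold is $c_1=\epsilon_1\sqrt{2-\epsilon_1^2}$. Below it, we show that even adaptive testers need $\Omega(2^{k/2})$ queries if they have no access to $U^\dagger$. Thus $c_1$ is the exact boundary between polynomial and exponential cost for testing without the inverse.
\end{abstract}

\section{Introduction}
Tomography of an $n$-qubit process takes a number of experiments exponential in $n$. Many questions about a process can be answered far more cheaply. A basic one is whether the process acts on only a few of its qubits. A physical device never satisfies such a condition exactly, so the useful question is how close it comes.

\paragraph{Property Testing.} A property tester uses few queries to tell objects that have a property from objects that are far from having it. The tolerant model of Parnas, Ron and Rubinfeld \cite{PRR06} also requires it to accept objects near the property.

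\begin{definition}[Tolerant tester]
An $(\epsilon_1,\epsilon_2)$ tolerant tester accepts objects at distance at most $\epsilon_1$ from the property and rejects objects at distance greater than $\epsilon_2$, in each case with probability at least $2/3$.
\end{definition}

Chen, Li and Luo \cite{CLL24} constructed a $(\sqrt\rho\,\epsilon/8,\epsilon)$ tolerant tester for unitaries acting on $k$ qubits. For $\rho\in(0,1)$ it makes $O\big(k\log k/(\epsilon^2\rho(1-\rho)^k)\big)$ queries, all in parallel and none to $U^\dagger$. They asked for testers with arbitrarily close parameters, and for lower bounds. Bao, Liu, Yao, Ye and Zhang \cite{BLY26} gave a tester for arbitrary parameters, but an exponential gap remained between the upper and lower bounds. We close this gap for non-adaptive testers without the inverse.

\subsection{Our result}
A \emph{quantum $k$-junta} is a unitary $V\otimes I_{\overline T}$, where $V$ acts on a set $T$ of $k$ qubits. The distance between $n$-qubit unitaries is
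\[
\dist(U,U')=\sqrt{1-2^{-n}|\Tr(U^\dagger U')|},
\]
which is the normalized Frobenius distance up to a global phase.

\begin{problem}[Tolerant quantum junta testing]\label{prob}
Given $k$, parameters $0<\epsilon_1<\epsilon_2<1$ and oracle access to $U$, decide whether $U$ is within distance $\epsilon_1$ of some quantum $k$-junta or at distance more than $\epsilon_2$ from all of them.
\end{problem}

No tester in this paper has access to $U^\dagger$. A tester is \emph{non-adaptive} if it prepares a state, applies all its queries in parallel, and measures. The state and the measurement are arbitrary and may involve ancillas.

The answer is governed by a moment problem. For probability measures $\nu,\nu'$ on $[0,1]$, put $\s(\nu)=\int\sqrt x\,d\nu(x)$, and write $\nu\sim_j\nu'$ if their moments of orders $1,\dots,j$ agree. For $j\ge0$ define
\begin{equation}\label{eq:cj}
c_j(\epsilon)=\max\Big\{\sqrt{1-\s(\nu')}\ :\ \nu\sim_j\nu',\ \ \s(\nu)\ge1-\epsilon^2\Big\}.
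\end{equation}
For each $\epsilon\in(0,1)$, these numbers decrease strictly from $c_0=1$ to the limit $\epsilon$, and $c_1(\epsilon)=\epsilon\sqrt{2-\epsilon^2}$ (Lemma~\ref{lem:curves}).

\begin{theorem}\label{thm:main}
Fix constants $0<\epsilon_1<\epsilon_2<1$ and an integer $j\ge1$.
\begin{itemize}
\item[(a)] If $\epsilon_2>c_j(\epsilon_1)$, then Problem~\ref{prob} has a non-adaptive tester that makes $O\big(k\log(2k)\,4^{(1-1/j)k}\big)$ queries to $U$.
\item[(b)] If $\epsilon_2<c_{j-1}(\epsilon_1)$ and $n\ge7k$, then every non-adaptive tester makes $\Omega\big(4^{(1-1/j)k}\big)$ queries, even if it may query controlled-$U$.
\end{itemize}
The implied constants depend only on $\epsilon_1,\epsilon_2$ and $j$.
\end{theorem}

Adaptivity does not move the first threshold.

\begin{theorem}\label{thm:threshold}
Let $\Delta=\epsilon_2^2-c_1(\epsilon_1)^2=\epsilon_2^2-2\epsilon_1^2+\epsilon_1^4$.
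\begin{itemize}
\item[(a)] If $\Delta>0$, there is a non-adaptive tester that makes $O\big(\frac{k\epsilon_2^2}{\Delta^2}\log\frac{2k\epsilon_2^2}{\Delta}\big)$ queries. Here the implied constant is absolute.
\item[(b)] If $\epsilon_1,\epsilon_2$ are constants with $\Delta<0$ and $n>2k$, then every tester makes $\Omega(2^{k/2})$ queries, even if it is adaptive and may query controlled-$U$.
\end{itemize}
\end{theorem}

We make three remarks.

(i) For each $\epsilon_1$, Theorem~\ref{thm:main} gives the complexity within a factor $O(k\log k)$ for every $\epsilon_2$ outside the sequence $c_j(\epsilon_1)$. As $\epsilon_2$ decreases, the complexity passes through all the steps
\[
\mathrm{poly}(k),\quad 2^{k},\quad 2^{4k/3},\quad 2^{3k/2},\quad 2^{8k/5},\quad\dots
\]
For example, the pair $(0.1,0.15)$ costs $O(k\log k)$ queries, while $(0.1,0.13)$ costs $\widetilde\Theta(2^k)$. For fixed $\epsilon_1$ and a small constant gap, the cost is $4^{(1-\Theta(\epsilon_2-\epsilon_1))k}$. These statements follow from Lemma~\ref{lem:curves}.

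(ii) Theorem~\ref{thm:threshold}(a) gives $O(k\log(2k)/\epsilon_2^2)$ queries whenever $\epsilon_2/\epsilon_1$ exceeds a fixed constant larger than $\sqrt2$. It therefore contains the main theorem of \cite{CLL24} for all $\epsilon$ and $\rho$. This part is a modest refinement of arguments in \cite{BLY26,TY26}. The contributions of this paper are Theorem~\ref{thm:main} and Theorem~\ref{thm:threshold}(b).

(iii) Our testers use their queries only to prepare Choi--Jamio\l kowski states. The tester of Theorem~\ref{thm:main}(a) measures many such states jointly, and we make no claim about its running time.

\subsection{Technique Overview}
Put $d=2^k$, and let $U_T$ be the normalized partial trace of $U$ onto $T$. The squared distance from $U$ to the juntas on $T$ is $1-\s(\nu)$, where $\nu$ is the eigenvalue distribution of $U_TU_T^\dagger$. Influence, on which the testers of \cite{CLL24,TY26} rest, is one minus the first moment of $\nu$. We show that the $j$-th moment costs about $d^{2-2/j}$ queries, and that fewer queries reveal essentially only the lower moments.

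\begin{enumerate}
\item[(i)] \textbf{Estimating moments for all candidate sets.} As in \cite{BLY26}, Pauli sampling leaves $2^{O(k\log k)}$ candidates for $T$. For one candidate, the first $j$ moments can be estimated from $O(d^{2-2/j})$ states, in the manner of integer-order R\'enyi entropy estimation \cite{AISW20}. A quantum OR lemma \cite{HLM17} lets all candidates share the same states.

\item[(ii)] \textbf{Hiding a contraction inside a unitary.} For the lower bound we embed a $d\times d$ contraction $A$, with random singular vectors, in a random unitary. The second moments of the embedding are explicit polynomials in $A$ and $A^\dagger$. The acceptance probability of a non-adaptive tester is then close to a similarity-invariant polynomial $\phi(A^\dagger A)$.

\item[(iii)] \textbf{Bounding cyclic derivatives.} We move the spectrum along a path that preserves $j-1$ moments. By invariance, the change of $\phi$ along the path is expressed by off-diagonal derivatives $\partial_{a_1a_2}\partial_{a_2a_3}\cdots\partial_{a_ja_1}\phi$, and $\Omega(d^j)$ of these are equal. Their sum inserts one cyclic permutation into at most $j$ queries. Different sets of queries give orthogonal vectors, so for $m$ queries the sum is $O(m^{j/2})$. Hence $\phi$ changes by only $O(d^{1-j}m^{j/2})$.

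\item[(iv)] \textbf{Adaptive testers.} For Theorem~\ref{thm:threshold}(b), we show that the tensor moments of two ensembles agree up to a small relative error. Such a comparison holds regardless of how the queries are arranged.
\end{enumerate}

\subsection{Related Work}
Table~\ref{tab} compares our bounds with earlier ones.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
\hline
Range & Queries & Source\\\hline
$\epsilon_2=8\epsilon_1/\sqrt\rho$ & $O\big(k\log k/(\rho(1-\rho)^k)\big)$ & \cite{CLL24}\\
$\epsilon_2>2\sqrt2\,\epsilon_1$ & $O(k\log k)$ & \cite{BLY26}\\
$\epsilon_2>\epsilon_1$ & $2^{O(k\log k)}$, controlled & \cite{BLY26}\\
small $\epsilon_2$ & $\Omega(k/\log k)$, also adaptive & \cite{BGY26}\\\hline
$\epsilon_2>c_j(\epsilon_1)$ & $O(k\log k\cdot4^{(1-1/j)k})$ & Theorem~\ref{thm:main}(a)\\
$\epsilon_2<c_{j-1}(\epsilon_1)$ & $\Omega(4^{(1-1/j)k})$ & Theorem~\ref{thm:main}(b)\\
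$\epsilon_2<c_1(\epsilon_1)$ & $\Omega(2^{k/2})$, also adaptive & Theorem~\ref{thm:threshold}(b)\\\hline
\end{tabular}
\caption{Non-adaptive tolerant testing without $U^\dagger$, for constant $\epsilon_1,\epsilon_2$.}\label{tab}
\end{table}

\paragraph{Tolerant Testing of Boolean Juntas.}
The tester of \cite{CLL24} is modelled on the classical tester of Blais et al.\ \cite{BCE19}. For small constant gaps, the classical non-adaptive complexity is $2^{\widetilde\Theta(\sqrt k)}$ \cite{NP24}. Building on \cite{BLY26}, Tal and Yuan \cite{TY26} observed that polynomially many quantum queries distinguish junta correlation $\theta_1$ from $\theta_2$ when $\theta_2<\theta_1^2$, and they asked what happens beyond this range. With $\theta_i=1-\epsilon_i^2$, this is our condition $\Delta>0$. Theorem~\ref{thm:threshold}(b) answers the analogous question for unitaries without the inverse. It does not apply to Boolean oracles, which are self-inverse.

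\paragraph{Testing of Quantum Juntas.}
Standard testing was studied in \cite{Wan11,CNY23}. Bao, Gao and Yao \cite{BGY26} showed that at small constant distance its complexity is $\Theta(\sqrt k)$ with $U^\dagger$ and $\Theta(k/\log k)$ without it. Arunachalam, Dutt and Escudero Guti\'errez \cite{ADG24} gave a tolerant tester whose cost grows as $16^k$. The closest work to ours is \cite{BLY26}. From it we take the trace-norm formula for the distance and the idea of extracting candidate qubits by Pauli sampling.

\paragraph{Spectrum Estimation and Lower Bound Methods.}
The exponent $2-2/j$ is that of order-$j$ R\'enyi entropy estimation from copies of a state \cite{AISW20}. Nearly quadratic copy lower bounds for spectrum estimation were proved by moment matching in \cite{FOW26,Wan26}, and Liu \cite{Liu26} uses a moment-preserving spectral path against single-copy measurements. These results concern copies of a state, whereas our tester chooses an arbitrary entangled input for its queries. The orthogonality in step (iii) is a higher-order form of the channel extension argument in quantum metrology \cite{FI08}. Independent randomness at each address of an oracle is used against inverse-free algorithms in \cite{TW25,BGY26}. Step (iv) adapts the relative-error approximation of the Haar twirl from \cite{SHH24}, and is related to the hardness of out-of-time-order correlators \cite{CSM22}.

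\subsection{Discussion}
The following questions remain open.
\begin{enumerate}
\item Can adaptivity lower the exponent? For $c_j<\epsilon_2<c_{j-1}$ with $j\ge2$, we only place the adaptive complexity between $\Omega(2^{k/2})$ and $\widetilde O(4^{(1-1/j)k})$.
\item What is the complexity when $\epsilon_2$ equals a threshold, and is the factor $k\log k$ needed for $j\ge2$?
\item What is the complexity at small constant gaps when $U^\dagger$ is available? Our lower bounds do not apply to that model.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:reduction} reduces the problem to a known set of qubits, and Section~\ref{sec:tester} gives the testers. Sections~\ref{sec:lower} and~\ref{sec:adaptive} prove the two lower bounds. The appendix establishes the properties of the thresholds.

\section{Preliminaries}\label{sec:prelim}
Throughout, $d=2^k$ and $\theta_i=1-\epsilon_i^2$. We write $[n]=\{1,\dots,n\}$ and $\overline T=[n]\setminus T$. An \emph{effect} is an operator $\Lambda$ with $0\le\Lambda\le I$.

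\subsection{Unitary Operators and Influence}
Let $\tau$ be the trace divided by the dimension. We use the operator norm $\|A\|$ and the normalized norms $\|A\|_1=\tau(\sqrt{A^\dagger A})$ and $\|A\|_2=\sqrt{\tau(A^\dagger A)}$. Tensoring with an identity changes none of them, so we identify $A$ with $A\otimes I$ when convenient. We always have $\|A\|_1\le\|A\|_2$. If $\|A\|\le1$, we also have $\|A\|_2^2\le\|A\|_1$.

An $n$-qubit operator has a Pauli expansion $U=\sum_\sigma\widehat U(\sigma)\sigma$, and $\|U\|_2^2=\sum_\sigma|\widehat U(\sigma)|^2$. For $T\subseteq[n]$ let
\[
U_T=2^{-|\overline T|}\Tr_{\overline T}U=\sum_{\mathrm{supp}(\sigma)\subseteq T}\widehat U(\sigma)\sigma .
\]
This is the average of $\sigma U\sigma$ over the Pauli strings on $\overline T$. Hence the map $U\mapsto U_T$ increases none of the three norms, and the norms of $U_T$ are monotone in $T$. For unitary $U$, the influence of $\overline T$ is $\Inf_U[\overline T]=1-\|U_T\|_2^2$.

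\begin{lemma}[\cite{BLY26}]\label{lem:dist}
The squared distance from a unitary $U$ to the quantum $k$-juntas is $1-\max_{|T|=k}\|U_T\|_1$.
\end{lemma}
\begin{proof}
We have $\dist(U,V\otimes I_{\overline T})^2=1-|\tau(V^\dagger U_T)|$. By the singular value decomposition, the maximum of $|\tau(V^\dagger U_T)|$ over unitaries $V$ is $\|U_T\|_1$.
\end{proof}

Accordingly, we call $U$ \emph{close} if $\|U_T\|_1\ge\theta_1$ for some $k$-set $T$, and \emph{far} if $\|U_T\|_1<\theta_2$ for every $k$-set $T$.

\subsection{The Choi--Jamio\l kowski State}
One query, applied to half of $n$ EPR pairs, prepares the CJ state $\ket{v(U)}=(U\otimes I)\ket{\mathrm{EPR}}^{\otimes n}$. We call the qubits on which $U$ acted the output qubits. Measuring this state in the Bell basis gives a \emph{Pauli sample}, namely the string $\sigma$ with probability $|\widehat U(\sigma)|^2$.

Let $\Pi_T$ project the pairs indexed by $\overline T$ onto EPR states. Then $\Pi_T\ket{v(U)}=\ket{v(U_T\otimes I)}$. If $|T|=k$, the reduced operator of this vector on the output qubits in $T$ is
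\begin{equation}\label{eq:rho}
\rho_T=U_TU_T^\dagger/d\le I/d.
\end{equation}

\subsection{Moment Thresholds}
The probability measures on $[0,1]$ form a weakly compact set, on which $\s$ and all moments are continuous. So the maximum in \eqref{eq:cj} is attained. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:curves}
Fix $\epsilon\in(0,1)$. Then:
\begin{itemize}
\item[(a)] $c_0(\epsilon)=1$, $c_1(\epsilon)=\epsilon\sqrt{2-\epsilon^2}$ and $c_2(\epsilon)\le1.15\,\epsilon$;
\item[(b)] $c_j(\epsilon)^2-\epsilon^2=\Theta(1/j)$ for $j\ge1$, with constants depending on $\epsilon$;
\item[(c)] $c_{j+1}(\epsilon)<c_j(\epsilon)$ for all $j\ge0$.
\end{itemize}
\end{lemma}

\section{Reducing to a Known Set of Qubits}\label{sec:reduction}
We first remove the dependence on $n$. Draw $m_0$ Pauli samples. Let $S$ be the union of $[k]$ and all sampled supports of size at most $k$. The \emph{candidates} are the $k$-subsets of $S$. Their number is at most $|S|^k\le(k(m_0+1))^k$.

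\begin{lemma}\label{lem:cand}
Fix a $k$-set $T^*$. With probability at least $9/10$, we have $|S|\le2k+20km_0\Inf_U[\overline{T^*}]$, and some candidate $T$ satisfies
\[
\|U_T\|_2^2\ge\|U_{T^*}\|_2^2-\frac{20k}{m_0},\qquad
\|U_T\|_1\ge\|U_{T^*}\|_1-\sqrt{\frac{20k}{m_0}}.
\]
\end{lemma}
\begin{proof}
For $i\in T^*$, let $p_i$ be the probability that a sampled support contains $i$ and lies in $T^*$. Then $\Pr[i\notin S]\le(1-p_i)^{m_0}$, so
\[
\E\|U_{T^*}-U_{T^*\cap S}\|_2^2\le\E\sum_{i\in T^*\setminus S}p_i\le\sum_{i\in T^*}p_i(1-p_i)^{m_0}\le\frac k{m_0}.
\]
By Markov's inequality, this squared norm is at most $20k/m_0$ with probability at least $19/20$. In that case both inequalities hold for $T^*\cap S$, by orthogonality and by the triangle inequality respectively. By monotonicity they hold for any candidate containing $T^*\cap S$.

The expected number of sampled supports not contained in $T^*$ is $m_0\Inf_U[\overline{T^*}]$. Each adds at most $k$ elements to $S$. A second use of Markov's inequality gives the bound on $|S|$ with probability at least $19/20$.
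\end{proof}

The following version of the quantum OR lemma \cite{HLM17} tests all candidates with one measurement.

\begin{lemma}\label{lem:or}
Let $\Lambda_1,\dots,\Lambda_N$ be effects, let $\psi$ be a unit vector, and put $\beta=1/(4000N)$. Let $Q$ be the spectral projector of $\Lambda=\sum_i\Lambda_i$ for $[1/400,\infty)$. If $\bra\psi\Lambda_i\ket\psi\le\beta$ for all $i$, then $\|Q\psi\|^2\le1/10$. If $\bra\psi\Lambda_i\ket\psi\ge1-\beta$ for some $i$, then $\|Q\psi\|^2\ge9/10$.
\end{lemma}
\begin{proof}
The first claim follows from $Q\le400\Lambda$. For the second, $\Lambda_i\le\Lambda$ gives $\|\Lambda_i^{1/2}(I-Q)\psi\|\le1/20$. Thus $\|Q\psi\|\ge\|\Lambda_i^{1/2}\psi\|-1/20\ge\sqrt{1-\beta}-1/20>\sqrt{9/10}$.
\end{proof}

\begin{proposition}\label{prop:red}
Let $\delta\in(0,1)$. Suppose that for every $k$-set $T$ there is a test on $q$ CJ states that accepts with probability at least $2/3$ if $\|U_T\|_1\ge\theta_1-\delta$, and with probability at most $1/3$ if $\|U_T\|_1<\theta_2$. Then Problem~\ref{prob} has a non-adaptive tester with $O(k/\delta^2+qk\log(2k/\delta))$ queries.
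\end{proposition}
\begin{proof}
Form the candidates with $m_0=\lceil20k/\delta^2\rceil$. There are at most $N=(k(m_0+1))^k$ of them. A majority vote over $O(\log N)$ runs reduces the error of each test to $1/(4000N)$. Regard the amplified tests as effects on the same $O(q\log N)$ fresh CJ states, and measure the projector of Lemma~\ref{lem:or}.

A far unitary is accepted with probability at most $1/10$. By Lemma~\ref{lem:cand}, a close unitary is accepted with probability at least $(9/10)^2$. The number of CJ states is fixed in advance, so all of them can be prepared in parallel.
\end{proof}

\section{Tolerant Quantum Junta Tester}\label{sec:tester}
\subsection{Estimate of the Moments}
Fix a $k$-set $T$, and let $\nu_T$ be the uniform distribution on the $d$ eigenvalues of $U_TU_T^\dagger$. It is supported in $[0,1]$, and $\s(\nu_T)=\|U_T\|_1$. Its $r$-th moment is $\mu_r=d^{r-1}\Tr\rho_T^r$.

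\begin{lemma}\label{lem:moment}
Let $1\le r\le j$, $\lambda\ge2$ and $m\ge\lambda j^2d^{2-2/j}$. There is an observable on $m$ CJ states with mean $\mu_r$ and variance at most $2/\lambda$.
\end{lemma}
\begin{proof}
For a tuple $t$ of $r$ distinct copies, let $O_t$ apply $\Pi_T$ to these copies and cyclically shift their output qubits in $T$. The projectors and the shift act on different qubits. Reversing $t$ gives $O_t^\dagger$, so $Y=d^{r-1}\E_tO_t$ is Hermitian, where $t$ is uniformly random. Its mean is $d^{r-1}\Tr\rho_T^r=\mu_r$.

In the second moment of $Y$, the pairs of disjoint tuples contribute at most $\mu_r^2$. Suppose that $t$ and $t'$ share $u\ge1$ copies. Then $O_tO_{t'}$ projects $2r-u$ copies and permutes them by the product of the two cycles.

Every cycle of this product contains a shared copy. Indeed, starting from a copy only in $t'$, the product follows the cycle $t'$ until it arrives at a copy in $t$. Starting from a copy only in $t$, it follows the cycle $t$ until it arrives at a shared copy. So the product has at most $u$ cycles.

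By \eqref{eq:rho}, a cycle of length $\ell$ contributes a factor $\Tr\rho_T^\ell\le d^{1-\ell}$. The mean of $O_tO_{t'}$ is therefore at most $d^{u-(2r-u)}$. Two random tuples share $u$ copies with probability at most $\binom ru(r/m)^u\le(r^2/m)^u$. Hence
\[
\mathrm{Var}(Y)\le\sum_{u=1}^r\Big(\frac{r^2}m\Big)^ud^{2u-2}\le\sum_{u=1}^r\lambda^{-u}d^{2u/j-2}\le\frac2\lambda.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}
There is a constant $\delta\in(0,1)$ with the following property: if $\s(\nu)\ge\theta_1-\delta$ and $\s(\nu')\le\theta_2$, then $\nu$ and $\nu'$ differ by more than $2\delta$ in some moment of order at most $j$. Otherwise, weak limits as $\delta\to0$ would give $\nu\sim_j\nu'$ with $\s(\nu)\ge\theta_1$ and $\s(\nu')\le\theta_2$. This contradicts $\epsilon_2>c_j(\epsilon_1)$.

The \emph{moment test} for $T$ estimates $\mu_1,\dots,\mu_j$ on separate copies, using Lemma~\ref{lem:moment} with $\lambda=6j/\delta^2$. It accepts if there is a measure $\nu$ with $\s(\nu)\ge\theta_1-\delta$ whose first $j$ moments are within $\delta$ of the estimates.

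By Chebyshev's inequality, all estimates are within $\delta$ of the truth with probability at least $2/3$. Suppose they are. If $\|U_T\|_1\ge\theta_1-\delta$, the test accepts because we may take $\nu=\nu_T$. If $\|U_T\|_1<\theta_2$, it rejects by the choice of $\delta$. The test uses $q=O(d^{2-2/j})$ states, so Proposition~\ref{prop:red} completes the proof. Algorithm~\ref{alg} summarizes the tester.\qed

\begin{algorithm}[ht]
\caption{Moment Tester for Quantum Juntas}\label{alg}
\KwIn{Oracle access to $U$, and $k,\epsilon_1,\epsilon_2,j$ with $\epsilon_2>c_j(\epsilon_1)$.}
\KwOut{Accept or reject.}
Prepare $O(k\log(2k)\,d^{2-2/j})$ CJ states in parallel.

Measure $\lceil20k/\delta^2\rceil$ of them in the Bell basis and form the candidates.

For each candidate $T$, let $\Lambda_T$ be the accepting effect of the amplified moment test on the remaining states.

Measure the observable $\sum_T\Lambda_T$. Accept if the outcome is at least $1/400$.
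\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:threshold}(a)}
Recall that $\|U_T\|_1^2\le\|U_T\|_2^2\le\|U_T\|_1$. So a close unitary has a $k$-set $T^*$ with $\Inf_U[\overline{T^*}]\le1-\theta_1^2=\epsilon_2^2-\Delta$. A far unitary has $\Inf_U[\overline T]>\epsilon_2^2$ for every $k$-set $T$.

Form the candidates with $m_0=\lceil40k/\Delta\rceil$. Reject if $|S|$ exceeds $s_0=2k+20km_0\epsilon_2^2=O(k^2\epsilon_2^2/\Delta)$. If $U$ is close, then by Lemma~\ref{lem:cand}, with probability at least $9/10$ we do not reject and some candidate has $\Inf_U[\overline T]\le\epsilon_2^2-\Delta/2$.

Now draw $m$ further Pauli samples. Accept if, for some candidate $T$, the fraction of supports not contained in $T$ is at most $\epsilon_2^2-\Delta/4$. By the Chernoff bound, a candidate with $\Inf_U[\overline T]\le\epsilon_2^2-\Delta/2$ or $\Inf_U[\overline T]>\epsilon_2^2$ is misjudged with probability $\exp(-\Omega(m\Delta^2/\epsilon_2^2))$. A union bound over at most $s_0^k$ candidates shows that $m=O(k\epsilon_2^2\Delta^{-2}\log s_0)$ suffices.\qed

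\section{Lower Bound for Non-Adaptive Testers}\label{sec:lower}
Theorem~\ref{thm:main}(b) is trivial for $j=1$, so let $j\ge2$ and let $k$ be large. We identify a vector $x\in\C^d$ with the diagonal matrix that has these entries.

\subsection{Random Unitary Dilations}
Let $L$ be a constant such that $L+1$ is a power of two. Divide the $n\ge7k$ qubits into a \emph{data} register $\C^d$, a \emph{site} register with basis $\ket0,\dots,\ket L$, and a \emph{label} register $\C^K$. For large $k$ we have $K\ge2^{5k}$. We view operators on data and site as block matrices indexed by sites. On the site register put $\Pi=I-\ket0\bra0$, and let $\ket{L+1}$ be another name for $\ket0$.

Let $A$ be a $d\times d$ matrix with $\|A\|\le1$. For $1\le\ell\le L$, let $Q_\ell$ act on the pair of blocks $(\ell,0)$ by Halmos's unitary dilation
\[
\begin{pmatrix}A&(I-AA^\dagger)^{1/2}\\(I-A^\dagger A)^{1/2}&-A^\dagger\end{pmatrix}.
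\]
For $0\le\ell\le L$, let $P_\ell$ act on block $0$ by an independent Haar random unitary $H_\ell$. Both act as the identity on the other blocks. Define the random unitary
\[
C=P_LQ_L\cdots P_1Q_1P_0.
\]

We describe its moments with an independent matrix $B$ in place of $A^\dagger$. For any $d\times d$ matrices $A$ and $B$, put
\[
w=\tau(BA),\qquad M_0=N_{L+1}=I,\qquad M_\ell=I-BA,\quad N_\ell=I-AB\quad(1\le\ell\le L),
\]
and define
\begin{equation}\label{eq:K}
\mathcal K_{A,B}(Y)=(A\otimes\Pi)Y(B\otimes\Pi)+\sum_{0\le\ell<\ell'\le L+1}w^{\ell'-\ell-1}\Tr(M_\ell Y_{\ell\ell})\,\frac{N_{\ell'}}d\otimes\ket{\ell'}\bra{\ell'}.
\end{equation}

\begin{lemma}\label{lem:C}
We have $\E\,C=A\otimes\Pi$ and $\E[CYC^\dagger]=\mathcal K_{A,A^\dagger}(Y)$.
\end{lemma}
\begin{proof}
Take $B=A^\dagger$. Block $\ell\ge1$ is touched only by $Q_\ell$. An input at that site either stays there and is multiplied by $A$, or moves to block $0$. A vector in block $0$ either leaves at a later site or remains until the end. Thus
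\[
C=A\otimes\Pi+\sum_{0\le\ell<\ell'\le L+1}N_{\ell'}^{1/2}H_{\ell'-1}(-A^\dagger)H_{\ell'-2}\cdots(-A^\dagger)H_\ell M_\ell^{1/2}\otimes\ket{\ell'}\bra\ell,
\]
where the term $(\ell,\ell')$ has $\ell'-\ell-1$ factors $-A^\dagger$. Different terms contain different sets of the $H_i$. By phase invariance, the terms of the sum have mean zero and are uncorrelated. Finally apply $\E[HZH^\dagger]=\Tr(Z)I/d$ to $H_\ell,\dots,H_{\ell'-1}$ in turn. Each factor $-A^\dagger$ multiplies the trace by $w$.
\end{proof}

\begin{definition}[Hard ensemble]
Let $x\in(0,1)^d$. Draw independent Haar unitaries $V,W$ on the data register and $G$ on the label register. Put $A=V\sqrt x\,W$, and let $C_1,\dots,C_K$ be independent copies of $C$ for this $A$. The ensemble $\mathcal H_x$ is the distribution of
\[
U=G\,U_0\,G^\dagger,\qquad U_0=\sum_{z=1}^KC_z\otimes\ket z\bra z.
\]
\end{definition}

\begin{lemma}\label{lem:hard}
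For $U\sim\mathcal H_x$,
\[
\E\Big|\max_{|T|=k}\|U_T\|_1-\frac L{L+1}\tau(\sqrt x)\Big|\le\sqrt{3^{k+1}/K}=o(1).
\]
\end{lemma}
\begin{proof}
Let $U'=A\otimes\Pi\otimes I$. For every $T$ we have $\|U'_T\|_1\le\|U'\|_1=\frac L{L+1}\tau(\sqrt x)$, with equality when $T$ is the data register. Let $\Xi$ be the sum of the squared moduli of the Pauli coefficients of $U-U'$, over the strings that touch at most $k$ label qubits. Then $\|U_T-U'_T\|_1\le\sqrt\Xi$ for all $k$-sets $T$ at once.

The strings that touch no label qubit contribute $\|K^{-1}\sum_z(C_z-A\otimes\Pi)\|_2^2$, which has mean at most $1/K$ by independence. Clifford conjugation is transitive, up to sign, on the $K^2-1$ non-identity strings of the label register. By Haar invariance of $G$, each of these strings therefore carries expected weight at most $1/(K^2-1)$. At most $3^kK$ of them touch at most $k$ qubits. So $\E\,\Xi\le1/K+3^kK/(K^2-1)\le3^{k+1}/K$.
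\end{proof}

\subsection{The Acceptance Polynomial}
Fix a non-adaptive tester with $m$ controlled queries. After purification, it is described by an input state and an accepting effect.

\begin{lemma}\label{lem:poly}
There is a polynomial $\phi$ in the entries of a complex $d\times d$ matrix, invariant under similarity, with the following property. For all $x\in(0,1)^d$, the acceptance probability on $\mathcal H_x$ is within $2m/\sqrt K$ of $\phi(x)$.
\end{lemma}
\begin{proof}
Call a pair $(\psi,\Lambda)$ \emph{collision-free} if $\Lambda$ is an effect, $\|\psi\|\le1$, and $\psi$ is supported on basis states in which the $m$ queries have distinct labels.

Absorb $(G^\dagger)^{\otimes m}$ into the input state and $G^{\otimes m}$ into the effect, so that the queries are made to $U_0$. Then project the input onto distinct labels. This gives a collision-free pair $(\psi_G,\Lambda_G)$. The Haar twirl of $\sum_z\ket{zz}\bra{zz}$ is $2/(K+1)$ times the symmetric projector. So the discarded vector has expected squared norm at most $m^2/K$, and discarding it changes the average acceptance probability by at most $2m/\sqrt K$.

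For a collision-free pair, expand the acceptance probability in the labels and control bits. In every term, each $C_z$ and each $C_z^\dagger$ occurs at most once. By independence, the average over $C_1,\dots,C_K$ is a polynomial in the entries of $\E\,C$, $\E\,C^\dagger$ and the map $Y\mapsto\E[CYC^\dagger]$. Substitute
\begin{equation}\label{eq:sub}
A\otimes\Pi,\qquad B\otimes\Pi,\qquad\mathcal K_{A,B}
\end{equation}
for these three objects, and call the result $f_{\psi,\Lambda}(A,B)$. It is a polynomial in the entries of $A$ and $B$. By Lemma~\ref{lem:C}, it equals the average in question when $B=A^\dagger$. Put
\[
\Phi(A,B)=\E_{G,V,W}\,f_{\psi_G,\Lambda_G}(VAW,\,W^\dagger BV^\dagger).
\]
The acceptance probability on $\mathcal H_x$ is within $2m/\sqrt K$ of $\Phi(\sqrt x,\sqrt x)$.

Haar invariance gives $\Phi(gAh,h^{-1}Bg^{-1})=\Phi(A,B)$ for unitary $g,h$. A holomorphic function on $GL_d(\C)$ that vanishes on the unitary group is zero, so this identity holds for all invertible $g,h$. Define $\phi(M)=\Phi(M,I)$. Taking $h=g^{-1}$ shows that $\phi$ is similarity invariant. Taking $g=B$ and $h=I$ gives
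\begin{equation}\label{eq:phi}
\Phi(A,B)=\phi(BA)\qquad\text{for invertible }B.
\end{equation}
In particular, $\Phi(\sqrt x,\sqrt x)=\phi(x)$.
\end{proof}

\subsection{Cyclic Derivatives}
Let $\partial_{ab}$ denote the derivative with respect to the matrix entry $(a,b)$. For disjoint sets $I_1,\dots,I_j\subseteq[d]$, define
\[
\nabla=\sum_{a_1\in I_1,\dots,a_j\in I_j}\partial_{a_1a_2}\partial_{a_2a_3}\cdots\partial_{a_ja_1}.
\]
The next lemma is the main estimate. The sum may have order $d^j$ terms, but the bound does not depend on $d$.

\begin{lemma}\label{lem:key}
Let $\phi$ be the polynomial constructed above, and let $x\in[\kappa,1-\kappa]^d$ with $\kappa>0$. Then $|\nabla\phi(x)|=O(m^{j/2})$, with a constant depending only on $j$, $L$ and $\kappa$.
\end{lemma}
\begin{proof}
Only off-diagonal derivatives occur, so let $X$ range over matrices with zero diagonal. All derivatives below are taken at $X=0$. Put $B=\sqrt x$ and $A_X=B+B^{-1}X$. By \eqref{eq:phi}, $\phi(x+X)=\Phi(A_X,B)$.

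From \eqref{eq:K} we have $\mathcal K_{VAW,\,W^\dagger BV^\dagger}(Y)=V\mathcal K_{A,B}(WYW^\dagger)V^\dagger$. Hence, in the definition of $\Phi$, the controlled unitaries $W$ and $V$ can be absorbed into the input and the effect. The pair remains collision-free. It therefore suffices to bound $\nabla f_{\psi,\Lambda}(A_X,B)$ for an arbitrary collision-free pair.

\emph{Step 1: a dilation in which only one side depends on $X$.} For the pair $(A_X,B)$, the number $w=\tau(x)$ does not depend on $X$. For $1\le\ell\le L$ we have
\begin{equation}\label{eq:affine}
M_\ell(X)=I-x-X,\qquad N_\ell(X)=I-x-B^{-1}XB.
\end{equation}
Introduce an environment $\mathcal E=\C\ket\varnothing\oplus\bigoplus_{\ell<\ell'}(\C^d\otimes\C^d)$, and the vectors
\[
\chi_{\ell'}(X)=\big(N_{\ell'}(X)N_{\ell'}(0)^{-1/2}\otimes I\big)\frac1{\sqrt d}\sum_{a=1}^d\ket{aa}.
\]
Define a linear map $R_X$ from data and site to data, site and $\mathcal E$ by
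\begin{align*}
R_X(u\otimes\ket\ell)={}&A_Xu\otimes\Pi\ket\ell\otimes\ket\varnothing\\
&+\sum_{\ell'=\ell+1}^{L+1}w^{(\ell'-\ell-1)/2}\,\chi_{\ell'}(X)\otimes\ket{\ell'}\otimes M_\ell(0)^{-1/2}M_\ell(X)u.
\end{align*}
In the sum, the first half of $\chi_{\ell'}(X)$ is the output data register. Its second half and the last tensor factor form the summand $(\ell,\ell')$ of $\mathcal E$.

Tracing out the second half of $\ket{\chi_{\ell'}(X)}\bra{\chi_{\ell'}(0)}$ gives $N_{\ell'}(X)/d$. Comparing with \eqref{eq:K}, we obtain
\begin{equation}\label{eq:R}
\bra\varnothing R_X=A_X\otimes\Pi,\qquad R_0^\dagger\ket\varnothing=B\otimes\Pi,\qquad\Tr_{\mathcal E}(R_XYR_0^\dagger)=\mathcal K_{A_X,B}(Y).
\end{equation}
Also $\langle\chi_{\ell'}(0)|\chi_{\ell'}(X)\rangle=\tau(N_{\ell'}(X))$, and
\[
\sum_{\ell'=\ell+1}^{L+1}w^{\ell'-\ell-1}\tau(N_{\ell'}(X))=(1-w)\sum_{i=0}^{L-\ell-1}w^i+w^{L-\ell}=1.
\]
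So $R_0^\dagger R_X$ is block diagonal, with block $M_0=I$ at site $0$ and block $BA_X+M_\ell(X)=I$ at each site $\ell\ge1$. That is,
\begin{equation}\label{eq:orth}
R_0^\dagger R_X=I\qquad\text{for all }X.
\end{equation}
Thus $R_0$ is an isometry, and $R_0^\dagger$ annihilates every derivative of $R_X$ of positive order.

\emph{Step 2: reduction to an operator norm.} Give each label $z$ its own environment $\mathcal E_z$. Consider a component of $\psi$ with fixed control bits and fixed distinct labels $z_1,\dots,z_m$. Apply $R_X$ to every query $t$ whose control bit is on, placing the environment output in $\mathcal E_{z_t}$. Put all other environments in the state $\ket\varnothing$. Let $\Psi_X$ be the sum of the resulting vectors over all components.

Now trace out the environments in $\ket{\Psi_X}\bra{\Psi_0}$. In each term, a queried label occurs on the left only, on the right only, or on both sides. By \eqref{eq:R}, these cases produce exactly the three substitutions \eqref{eq:sub}. Therefore
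\[
f_{\psi,\Lambda}(A_X,B)=\bra{\Psi_0}\Lambda\otimes I\ket{\Psi_X}.
\]
The labels and control bits are unchanged, so different components remain orthogonal. Hence $\|\Psi_0\|\le1$, and
\[
|\nabla f_{\psi,\Lambda}(A_X,B)|\le\|\nabla\Psi_X\|\le\max_{p\le m}\|\nabla(R_X^{\otimes p})\|.
\]

\emph{Step 3: bounding the norm.} By the product rule, $\nabla(R_X^{\otimes p})=\sum_hZ_h$. Here $h:[j]\to[p]$ specifies the tensor factor that receives each of the $j$ derivatives, and $Z_h$ includes the sum over $a_1,\dots,a_j$.

We claim that $\|Z_h\|=O(1)$. By \eqref{eq:affine}, $R_X$ is a sum of $O(L^2)$ terms $\Gamma(X^{\otimes e}\otimes I)\Gamma'$, where $e\in\{0,1,2\}$ and $\Gamma,\Gamma'$ are independent of $X$, with norms bounded in terms of $\kappa$. This form holds because the two possible occurrences of $X$ act on different tensor factors: one on the input $u$, and the other on half of a normalized maximally entangled vector. The factors outside the image of $h$ carry the isometry $R_0$. So $Z_h$ is a sum of $O(1)$ operators, each obtained by multiplying
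\[
\sum_{a_1\in I_1,\dots,a_j\in I_j}\ket{a_1}\bra{a_2}\otimes\ket{a_2}\bra{a_3}\otimes\cdots\otimes\ket{a_j}\bra{a_1}\otimes I
\]
on both sides by operators of norm $O(1)$. The displayed operator is a cyclic shift of tensor factors composed with a projector, so its norm is at most $1$. This proves the claim.

For $J\subseteq[p]$, let $Z_J$ be the sum of the at most $j^j$ operators $Z_h$ for which $h$ has image $J$. If $J\ne J'$, some tensor factor is differentiated in exactly one of $Z_J$ and $Z_{J'}$. Then \eqref{eq:orth} gives $Z_J^\dagger Z_{J'}=0$. At most $m^j$ images occur, so
\[
\Big\|\sum_JZ_J\Big\|^2=\Big\|\sum_JZ_J^\dagger Z_J\Big\|\le\sum_J\|Z_J\|^2=O(m^j).\qedhere
\]
\end{proof}

Let $F$ be the restriction of $\phi$ to diagonal matrices. It is a symmetric polynomial in $d$ variables, and we write $F_a=\partial F/\partial x_a$. Diagonalizable matrices are dense, so $\phi(M)$ equals $F$ at the eigenvalues of $M$ for every $M$. It follows that a cyclic derivative is a divided difference.

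\begin{lemma}\label{lem:dd}
If $x_{a_1},\dots,x_{a_j}$ are distinct, then
\[
\partial_{a_1a_2}\partial_{a_2a_3}\cdots\partial_{a_ja_1}\phi(x)=\sum_{i=1}^j\frac{F_{a_i}(x)}{\prod_{l\ne i}(x_{a_i}-x_{a_l})}.
\]
\end{lemma}
\begin{proof}
Add $t_1\ket{a_1}\bra{a_2}+\dots+t_j\ket{a_j}\bra{a_1}$ to $x$, and put $t=t_1\cdots t_j$. The eigenvalues $x_{a_1},\dots,x_{a_j}$ become the roots of $\prod_i(\lambda-x_{a_i})-t$, and the other eigenvalues do not change. So $\phi$ depends only on $t$, and the left side is its derivative at $t=0$. The root at $x_{a_i}$ has derivative $1/\prod_{l\ne i}(x_{a_i}-x_{a_l})$. The chain rule finishes the proof.
\end{proof}

\subsection{A Moment-Preserving Path}
\begin{lemma}\label{lem:path}
Let $\nu_0\sim_{j-1}\nu_1$ and $\eta\in(0,1)$. There are a power of two $q$ and a piecewise smooth path $y:[0,1]\to(0,1)^q$ such that:
\begin{itemize}
\item[(a)] $\sum_iy_i(t)^r$ is independent of $t$ for $1\le r\le j-1$;
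\item[(b)] $y_1(t),\dots,y_{j-1}(t)$ are distinct for every $t$;
\item[(c)] $\big|\frac1q\sum_i\sqrt{y_i(t)}-\s(\nu_t)\big|\le\eta$ for $t\in\{0,1\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose sequences $(u_i)$ and $(v_i)$ in $(0,1)$ whose empirical measures converge weakly to $\nu_0$ and $\nu_1$. For instance, take independent samples and move them into the open interval by amounts tending to zero. Then $\sum_{i\le\ell}(v_i^r-u_i^r)=o(\ell)$ for each $r\le j-1$.

The map $p(z)=(\sum_iz_i^r)_{r=1}^{j-1}$ on $\mathbb R^{j-1}$ has an invertible Jacobian at $z^0=(1/j,\dots,(j-1)/j)$, by the Vandermonde determinant. It thus has a smooth local inverse $\zeta$ on a sup-norm ball of some radius $\beta>0$ around $p(z^0)$. We take $\beta$ so small that the values of $\zeta$ have distinct coordinates in $(0,1)$.

Let $q$ be a large power of two, $b=\lfloor\eta q/(2j)\rfloor$ and $q_0=q-(j-1)b$. The last $q_0$ coordinates of $y$ start at $u_1,\dots,u_{q_0}$ and move linearly, one at a time and in order, to $v_1,\dots,v_{q_0}$. Let $e(t)$ be the change in their first $j-1$ power sums. Uniformly in $t$, we have $\|e(t)\|_\infty\le o(q)+1$, which is less than $\beta b$ for large $q$.

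Let the first $(j-1)b$ coordinates of $y$ consist of $b$ consecutive copies of $\zeta(p(z^0)-e(t)/b)$. This gives (a) and (b). These coordinates form a fraction at most $\eta/2$ of the total, so (c) holds for large $q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}
Since $\epsilon_2<c_{j-1}(\epsilon_1)$, there are measures $\nu_0\sim_{j-1}\nu_1$ with $\s(\nu_0)\ge\theta_1$ and $\s(\nu_1)<\theta_2$. Mixing the same small point mass at $1$ into both makes both inequalities strict. Choose $\eta>0$ with $\s(\nu_0)>\theta_1+3\eta$ and $\s(\nu_1)<\theta_2-3\eta$, and choose $L$ with $1/(L+1)\le\eta$.

Take the path of Lemma~\ref{lem:path}. It has finite length and lies in $[\kappa,1-\kappa]^q$ for some $\kappa>0$. None of these choices depends on $k$. Split $[d]$ into $q$ blocks of size $d/q$, and let $x(t)$ equal $y_i(t)$ on block $i$.

By Lemma~\ref{lem:hard}, a sample from $\mathcal H_{x(0)}$ is close and a sample from $\mathcal H_{x(1)}$ is far, each with probability $1-o(1)$. We may assume $m\le4^k$, so that $2m/\sqrt K=o(1)$. By Lemma~\ref{lem:poly}, a correct tester satisfies
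\begin{equation}\label{eq:gap}
|F(x(0))-F(x(1))|\ge1/3-o(1).
\end{equation}

Fix a time $t$ at which the path is differentiable. By symmetry, $F_a(x(t))$ has a common value $g_i$ for all $a$ in block $i$. Let $h$ be the polynomial of degree at most $j-2$ with $h(y_i)=g_i$ for $i<j$. Differentiating Lemma~\ref{lem:path}(a) gives $\sum_i\dot y_i\,h(y_i)=0$. Hence
\begin{equation}\label{eq:speed}
(F\circ x)'(t)=\frac dq\sum_{i=1}^q\dot y_i\,g_i=\frac dq\sum_{i=j}^q\dot y_i\,\big(g_i-h(y_i)\big).
\end{equation}

Let $i\ge j$. If $y_i=y_l$ for some $l<j$, then $g_i=g_l=h(y_i)$ by symmetry. Otherwise, Newton's interpolation formula gives
\[
g_i-h(y_i)=D_i\prod_{l<j}(y_i-y_l),
\]
where $D_i$ is the divided difference of the values $g_1,\dots,g_{j-1},g_i$ at the nodes $y_1,\dots,y_{j-1},y_i$. Form $\nabla$ from the blocks $1,\dots,j-1,i$. By Lemma~\ref{lem:dd}, each of the $(d/q)^j$ terms of $\nabla\phi(x(t))$ equals $D_i$. Lemma~\ref{lem:key} therefore gives $|g_i-h(y_i)|\le|D_i|=O(d^{-j}m^{j/2})$.

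Integrating \eqref{eq:speed}, we find $|F(x(0))-F(x(1))|=O(d^{1-j}m^{j/2})$. Together with \eqref{eq:gap}, this yields $m=\Omega(d^{2-2/j})=\Omega(4^{(1-1/j)k})$.\qed

\section{Lower Bound for Adaptive Testers}\label{sec:adaptive}
\subsection{Tensor Moments of a Randomly Rotated Pair}
\begin{lemma}\label{lem:twirl}
Let $B_1,B_2$ be $d\times d$ matrices with $\tau(B_\alpha B_\beta^\dagger)=\delta_{\alpha\beta}$ and $\|B_\alpha\|\le b$. For independent Haar unitaries $V,W$, let $\xi\in\C^2\otimes\C^d\otimes\C^d$ list the entries of $VB_1W$ and $VB_2W$. If $t^2/d$ is at most a small enough constant depending on $b$, then
\[
(1-\gamma)\frac{t!}{d^t}\Pi_{\rm sym}\le\E(\xi\xi^\dagger)^{\otimes t}\le(1+\gamma)\frac{t!}{d^t}\Pi_{\rm sym},\qquad\gamma=O_b(t^2/d),
\]
where $\Pi_{\rm sym}$ projects onto the symmetric subspace.
\end{lemma}
\begin{proof}
We identify $\sigma\in S_t$ with the operator that permutes $t$ tensor factors. Let $|\sigma|$ be $t$ minus its number of cycles. For $u\ge0$,
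\begin{equation}\label{eq:cycles}
\sum_{\sigma\in S_t}u^{|\sigma|}=\prod_{i<t}(1+iu)\le e^{ut^2}.
\end{equation}
By Schur--Weyl duality, the Haar twirl on $(\C^d)^{\otimes t}$ is the orthogonal projection onto the span of the permutations. It therefore maps $Y$ to $d^{-t}\sum_{\sigma,\sigma'}\omega_{\sigma\sigma'}\Tr(\sigma'^{-1}Y)\,\sigma$, where $\omega$ is the inverse of the normalized Gram matrix $(d^{-|\sigma^{-1}\sigma'|})$. By \eqref{eq:cycles} and the Neumann series, every column of $\omega-I$ has absolute sum $O(t^2/d)$.

Let $\xi_0$ list the entries of $B_1$ and $B_2$, so that $\xi=(I\otimes V\otimes W^{\mathsf T})\xi_0$. Applying both twirls gives
\[
\E(\xi\xi^\dagger)^{\otimes t}=d^{-2t}\sum_{\sigma,\sigma',\pi,\pi'}\omega_{\sigma\sigma'}\,\omega_{\pi\pi'}\,\Theta_{\sigma'\pi'}\otimes\sigma\otimes\pi,
\]
where
\[
\Theta_{\sigma\pi}=\Tr_{2,3}\big[(I\otimes\sigma^{-1}\otimes\pi^{-1})(\xi_0\xi_0^\dagger)^{\otimes t}\big]=\pi\,\Tr_{2,3}\big[(I\otimes\sigma^{-1}\pi\otimes I)(\xi_0\xi_0^\dagger)^{\otimes t}\big].
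\]
The second equality holds because $\pi\otimes\pi\otimes\pi$ fixes $\xi_0^{\otimes t}$.

The last partial trace is a tensor product over the cycles of $\sigma^{-1}\pi$. A fixed point contributes the matrix $(\Tr B_\alpha B_\beta^\dagger)_{\alpha\beta}=dI$. A cycle of length $\ell\ge2$ contributes a $2^\ell\times2^\ell$ matrix whose entries are traces of products of $2\ell$ matrices of norm at most $b$. Its norm is at most $d(2b^2)^\ell\le d(4b^4)^{\ell-1}$. Consequently
\[
\Theta_{\pi\pi}=d^t\pi,\qquad\|\Theta_{\sigma\pi}\|\le d^t(4b^4/d)^{|\sigma^{-1}\pi|}.
\]

Keeping only the identity part of both factors $\omega$, and only the terms with $\sigma'=\pi'$, gives $d^{-t}\sum_\pi\pi\otimes\pi\otimes\pi=t!\,d^{-t}\Pi_{\rm sym}$. By \eqref{eq:cycles}, the remainder has norm at most
\[
t!\,d^{-t}\Big(\big(1+O(t^2/d)\big)^2e^{4b^4t^2/d}-1\Big)=O_b(t^2/d)\,t!\,d^{-t}.
\]
The lemma follows because $\E(\xi\xi^\dagger)^{\otimes t}$ is supported on the symmetric subspace.
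\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}(b)}
Since $\Delta=\theta_1^2-\theta_2<0$, we can fix a dyadic rational $w\in(\theta_1^2,\theta_2)$. For large $k$, the numbers $wd$ and $(1-w)d$ are even integers. Consider two vectors $x\in[0,1]^d$. The first has all entries equal to $w$. The second has $wd$ entries equal to $1$ and the others equal to $0$.

In each case let $A=\sqrt x$. Let $R$ be diagonal with entries $\pm\sqrt{1-x_a}$, where the signs are balanced within each group of equal $x_a$. Then $A\pm iR$ are unitary, and hence so is
\[
U=VAW\otimes I+i\,VRW\otimes Z^{\otimes(n-k)},
\]
where $V,W$ are Haar random and $Z$ is the Pauli matrix. Every Pauli string in the second term touches at least $n-k>k$ qubits. Thus $\max_{|T|=k}\|U_T\|_1=\|A\|_1$. This equals $\sqrt w>\theta_1$ in the first case and $w<\theta_2$ in the second.

In both cases, $B_1=A/\sqrt w$ and $B_2=R/\sqrt{1-w}$ satisfy the hypotheses of Lemma~\ref{lem:twirl} with $b^2=1/\min(w,1-w)$. Moreover, controlled-$U$ is the same affine function of $\xi$ in both cases. Defer all measurements of an $m$-query tester. Its acceptance probability is then $\|\sum_{t=0}^m\Gamma_t\xi^{\otimes t}\|^2$, for linear maps $\Gamma_t$ that depend only on the tester and on $w$. This is where the absence of $U^\dagger$ is used.

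The distribution of $\xi$ is invariant under a global phase, so the cross terms between different $t$ vanish on average. If $m^2/d$ is small, Lemma~\ref{lem:twirl} shows that both average acceptance probabilities equal
\[
\big(1\pm O(m^2/d)\big)\sum_{t=0}^m\frac{t!}{d^t}\Tr\big(\Gamma_t\Pi_{\rm sym}\Gamma_t^\dagger\big).
\]
For a correct tester, one of them is at least $2/3$ and the other is at most $1/3$. Hence $m=\Omega(\sqrt d)$.\qed

\begin{thebibliography}{AISW20}
\small
\bibitem[ADG24]{ADG24} S. Arunachalam, A. Dutt and F. Escudero Guti\'errez. Testing and learning structured quantum Hamiltonians. arXiv:2411.00082.
\bibitem[AISW20]{AISW20} J. Acharya, I. Issa, N. Shende and A. Wagner. Estimating quantum entropy. \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
\bibitem[BCE+19]{BCE19} E. Blais, C. Canonne, T. Eden, A. Levi and D. Ron. Tolerant junta testing and the connection to submodular optimization and function isomorphism. \emph{ACM Trans. Comput. Theory}, 2019.
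\bibitem[Ber14]{Ber14} S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degr\'es donn\'es. \emph{Acta Math.} 37, 1914.
\bibitem[BGY26]{BGY26} J. Bao, M. Gao and P. Yao. Optimal quantum junta testing. arXiv:2609.37926.
\bibitem[BLY+26]{BLY26} Z. Bao, Y. Liu, P. Yao, Z. Ye and J. Zhang. Efficient non-adaptive quantum algorithms for tolerant junta testing. SOSA 2026. arXiv:2508.17306.
\bibitem[CLL24]{CLL24} Z. Chen, L. Li and J. Luo. Tolerant quantum junta testing. arXiv:2411.02244.
\bibitem[CNY23]{CNY23} T. Chen, S. Nadimpalli and H. Yuen. Testing and learning quantum juntas nearly optimally. SODA 2023.
\bibitem[CSM22]{CSM22} J. Cotler, T. Schuster and M. Mohseni. Information-theoretic hardness of out-of-time-order correlators. arXiv:2208.02256.
\bibitem[FI08]{FI08} A. Fujiwara and H. Imai. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. \emph{J. Phys. A} 41, 2008.
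\bibitem[FOW26]{FOW26} M. Fanizza, R. O'Donnell and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.
\bibitem[HLM17]{HLM17} A. Harrow, C. Lin and A. Montanaro. Sequential measurements, disturbance and property testing. SODA 2017.
\bibitem[Liu26]{Liu26} Z. Liu. Optimal single-copy estimation of quantum state moments: the power of adaptivity. arXiv:2609.37781.
\bibitem[NP24]{NP24} S. Nadimpalli and S. Patel. Optimal non-adaptive tolerant junta testing via local estimators. STOC 2024.
\bibitem[PRR06]{PRR06} M. Parnas, D. Ron and R. Rubinfeld. Tolerant property testing and distance approximation. \emph{J. Comput. Syst. Sci.} 72, 2006.
\bibitem[SHH24]{SHH24} T. Schuster, J. Haferkamp and H.-Y. Huang. Random unitaries in extremely low depth. arXiv:2407.07754.
\bibitem[TW25]{TW25} E. Tang and J. Wright. Amplitude amplification and estimation require inverses. Preprint, 2025.
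\bibitem[TY26]{TY26} A. Tal and W. Yuan. Quantum advantage in tolerant junta testing. arXiv:2606.23194.
\bibitem[Wan11]{Wan11} G. Wang. Property testing of unitary operators. \emph{Phys. Rev. A} 84, 2011.
\bibitem[Wan26]{Wan26} Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:curves}}\label{app}
Put $\theta=1-\epsilon^2$, and write $\delta_y$ for the point mass at $y$.

\paragraph{Part (a).} The pair $(\delta_1,\delta_0)$ gives $c_0=1$. If $\nu\sim_1\nu'$ and $\s(\nu)\ge\theta$, then
\[
\s(\nu')\ge\int x\,d\nu'=\int x\,d\nu\ge\s(\nu)^2\ge\theta^2.
\]
Equality holds for $\nu=\delta_{\theta^2}$ and $\nu'=\theta^2\delta_1+(1-\theta^2)\delta_0$. So $c_1^2=1-\theta^2$.

For $c_2$, let $p(x)=(1-x)(1-x/2)$. For $u\in[0,1]$ we have
\[
1\le(1+u)(1-u^2/2)\le(17+7\sqrt7)/27<1.32.
\]
Hence $1-\sqrt x\le p(x)\le1.32(1-\sqrt x)$ on $[0,1]$. If $\nu\sim_2\nu'$, integrating gives $1-\s(\nu')\le1.32(1-\s(\nu))$. Thus $c_2\le\sqrt{1.32}\,\epsilon<1.15\,\epsilon$.

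\paragraph{Part (b).} Let $e_j$ be the error of the best uniform approximation to $\sqrt x$ on $[0,1]$ by polynomials of degree at most $j$. It equals the error for $|u|$ on $[-1,1]$ in degree $2j$, which is $\Theta(1/j)$ by Bernstein's theorem \cite{Ber14}. If $\nu\sim_j\nu'$, then $\s(\nu)-\s(\nu')\le2e_j$. Hence $c_j^2-\epsilon^2\le2e_j$.

Conversely, the Hahn--Banach and Riesz theorems give a signed measure of total variation $2$ that annihilates these polynomials and integrates $\sqrt x$ to $2e_j$. Its positive and negative parts are probability measures $\nu_+\sim_j\nu_-$. Put $\lambda=\min(\theta,1-\theta)$. Since $\lambda\le\theta\le1-\lambda$, there is $y\in[0,1]$ with $\lambda\s(\nu_+)+(1-\lambda)\sqrt y=\theta$. The pair $\lambda\nu_\pm+(1-\lambda)\delta_y$ shows that $c_j^2-\epsilon^2\ge2\lambda e_j$.

\paragraph{Part (c).} By definition $c_{j+1}\le c_j$. Suppose they are equal, and let $\nu\sim_{j+1}\nu'$ attain $c_{j+1}$. By (b), $\s(\nu')<\theta$, so $\nu\ne\nu'$.

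Since $c_j=c_{j+1}$, the measure $\nu'$ minimizes $\s$ among the measures with the same first $j$ moments. It therefore gives a boundary point of the convex set of vectors $(\int x\,d\mu,\dots,\int x^jd\mu,\s(\mu))$. A supporting hyperplane provides a nonzero function $g\in\mathrm{span}\{1,\sqrt x,x,\dots,x^j\}$ that is nonnegative on $[0,1]$ and vanishes on the support of $\nu'$.

As a polynomial in $\sqrt x$, the function $g$ has at most $j+2$ terms. By Descartes' rule it has at most $j+1$ positive zeros counted with multiplicity, and at most $j$ if $g(0)=0$. Its zeros in $(0,1)$ are at least double. So if we count interior zeros twice and endpoint zeros once, $g$ has at most $j+1$ zeros in $[0,1]$.

Consequently there is a polynomial in $x$ of degree at most $j+1$ that is nonnegative on $[0,1]$ and has exactly these zeros. Its integral vanishes under $\nu'$, and hence under $\nu$. Both measures are thus supported on the same set of at most $j+1$ points. Their moments agree, so the Vandermonde determinant gives $\nu=\nu'$, a contradiction.\qed

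\end{document}
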